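\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\supp}{\vec{s}}
\newcommand{\capa}{\vec{c}}
\newcommand{\flow}{\vec{f}}
\newcommand{\tup}{\mathbf{x}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Approximation Thresholds of the Target Location Problem\\ for Multi-commodity Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the target location problem for multi-commodity flow (LoMuF), each commodity has fixed sources, and one target per commodity is chosen so as to maximize the concurrent flow. Liu, Pan and Wang proved that the problem is NP-hard on undirected networks, gave a $(\theta-1)$-approximation for at most $\theta\ge 2$ sources per commodity, and asked whether a PTAS exists. We show that $\theta-1$ is the exact threshold: for every fixed $\theta\ge3$, any smaller ratio is NP-hard to achieve, even with unit capacities and equal supplies. For an unbounded number of sources we give a deterministic $O(\log n/\log\log n)$-approximation on $n$-vertex networks, directed or undirected. Assuming that NP has no randomized quasi-polynomial-time algorithms, we obtain two more thresholds. They are $\Theta(\log n/\log\log n)$ on directed networks, and $\Theta(\log\log n/\log\log\log n)$ for randomized algorithms on undirected networks whose inverse conductance and ratio of largest degree to smallest capacity are polylogarithmic.
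\end{abstract}

\section{Introduction}
An analysis task that reads data from several datacenters usually gathers its input at one site first. The data cannot be produced elsewhere, but the scheduler is free to pick the site. When many tasks run together, their transfers compete for the same links, and a good site for one task depends on the sites of all the others.

Liu, Pan and Wang \cite{LPW} modeled this decision as the target location problem for multi-commodity flow, called LoMuF on undirected networks and Di-LoMuF on directed ones. For general undirected networks they proved two main results. The problem is NP-hard, and sending each commodity to its largest source achieves ratio $\max\{\theta-1,1\}$, where $\theta$ bounds the number of sources of a commodity.

These results are far apart. The first does not exclude a PTAS. The second comes from a rule that never looks at the network, and its ratio can be linear in the number of vertices. On general directed networks, \cite{LPW} excludes ratios below 2, while the only upper bound there is the number of commodities. Both gaps are listed in the first open question of \cite{LPW}, which is the subject of this paper.

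\subsection{Results and Discussion}
Below, $n$ is the number of vertices and $N$ is the input length in complexity assumptions.
\begin{enumerate}
\item For every fixed $\theta\ge3$, it is NP-hard to approximate LoMuF with $\theta$ sources per commodity within any ratio smaller than $\theta-1$ (Theorem~\ref{thm:main}).

This is our main result. It strengthens the NP-hardness theorem of \cite{LPW} until it meets their approximation theorem exactly. In particular, unless P${}={}$NP, there is no PTAS for three sources and no constant ratio in general.

\item Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log\log N)})$, every polynomial-time algorithm for LoMuF has ratio $\Omega(\log\log n/\log\log\log n)$ (Corollary~\ref{cor:growth}).

\item LoMuF and Di-LoMuF have deterministic $(6\ln n/\ln\ln n)$-approximation algorithms (Theorem~\ref{thm:general}).

On undirected networks the ratio $\theta-1$ thus improves to $\min\{\theta-1,O(\log n/\log\log n)\}$. By the first result, no improvement in terms of $\theta$ alone is possible unless P${}={}$NP.

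\item On well-connected undirected networks, LoMuF has a randomized approximation algorithm of ratio $O(\log\log n/\log\log\log n)$. This is optimal up to a constant factor under the assumption of the second result (Theorem~\ref{thm:expander}).

Well-connected means that the inverse conductance, and the ratio of the largest weighted degree to the smallest capacity, are at most $\log^3 n$. Bounded-degree expanders with unit capacities are examples.

\item On directed networks, the ratio $O(\log n/\log\log n)$ is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. With only two sources per commodity, every constant ratio is already NP-hard (Theorems~\ref{thm:directed} and~\ref{thm:bisource}).

This widens a separation found in \cite{LPW}, where undirected instances with two sources are solved exactly.
\end{enumerate}
We do not determine the threshold for arbitrary undirected networks with unboundedly many sources. There the second and third results leave a gap.

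\subsection{Related Work}
We know of no improvement on \cite{LPW} stated for the target location problem. The closest algorithmic work is by Bansal, Lee, Nagarajan and Zafer \cite{BLNZ}. They map a tree-shaped workload of depth $d$ onto a network within ratio $O(d^2\log(nd))$ for congestion, using a linear program strengthened by conditioning. A commodity resembles a star with pinned leaves, and our relaxation uses the same kind of strengthening. Our algorithms combine it with known tools: randomized rounding \cite{RT,Rag}, partial resampling \cite{HS}, and the flow shortening of Kolman and Scheideler \cite{KS}. The use of short paths together with the local lemma goes back to \cite{LRS}. One could also try to replace the network by a tree, on which LoMuF is easy \cite{LPW}, but a single tree loses $\Theta(\log n)$ in the worst case even for cuts \cite{Haj}.

Our reductions build on hardness proofs for low-congestion routing, by Andrews and Zhang \cite{AZ} and Andrews et al.\ \cite{ACGKTZ} in undirected graphs and by Chuzhoy et al.\ \cite{CGKT} in directed ones. Our lower bounds in terms of $n$ have the same orders as those in \cite{ACGKTZ,CGKT}. From this line of work we take two ideas: routes that encode inconsistent answers share an edge, and a random construction makes unintended routes long. Our random object is a colored form of the high-girth hypergraphs of Erd\H{o}s and Hajnal \cite{EH}. Such objects are a standard means of raising the girth of constraint systems; see \cite{Kun}.

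In those routing problems the endpoints are prescribed. Here any vertex may serve as a target, including one built for another commodity, and the flow may split freely. We control the targets by dividing every commodity into many thin lanes. The lanes create short cycles, so our network does not have large girth. We show instead that a small set of edges acts as a cut on all short paths.

\section{Preliminaries and Problem Statement}
This section fixes notation, states the three external results that we rely on, and defines the problem.

\subsection{Preliminaries}
Write $[p]=\{1,\dots,p\}$. A network $G=(V,E,\capa)$ is a graph with $n=|V|\ge3$ and positive capacities. Parallel edges are merged, so $|E|\le n^2$. A flow $\flow$ is a real vector on arbitrarily oriented edges; in a directed network it is nonnegative. It \emph{satisfies} a demand vector if its net inflow at each vertex equals the demand there. A family of flows is \emph{valid} if $\sum_{\flow}|\flow(e)|\le\capa(e)$ for every edge $e$.

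The first tool is Label Cover, in the form obtained from 3SAT-5 by parallel repetition.
\begin{lemma}[\cite{Feige,Raz}]\label{le:LC}
There is a constant $\beta>0$ with the following property. Given $r\ge1$ and a 3SAT formula of size $N$, one can build in time $N^{O(r)}$ a simple bipartite graph on $I\cup U$ and a map $\pi_{iu}:[7^r]\to[2^r]$ for each edge $iu$. Vertices of $I$ have degree $3^r$ and vertices of $U$ have degree $5^r$. Labelings $\sigma$ of $I$ and $\sigma'$ of $U$ satisfy the edge $iu$ if $\pi_{iu}(\sigma(i))=\sigma'(u)$. If the formula is satisfiable, some labelings satisfy all edges. Otherwise, any labelings satisfy at most a $2^{-\beta r}$ fraction of them.
\end{lemma}

The second is a rounding theorem for packing constraints with small column sums.
\begin{lemma}[\cite{HS}]\label{le:HS}
Let $H\ge16$, $x_{i,v}\ge0$ and $a_{e,i,v}\in[0,1]$. Suppose $\sum_v x_{i,v}=1$ for all $i$, $\sum_{i,v}a_{e,i,v}x_{i,v}\le1$ for all $e$, and $\sum_e a_{e,i,v}\le H$ for all $i,v$. Then in expected polynomial time one can choose $v_i$ for each $i$, with $x_{i,v_i}>0$, so that $\sum_i a_{e,i,v_i}=O(\log H/\log\log H)$ for all $e$.
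\end{lemma}

The third concerns random walks on an undirected network. Let $\deg(v)$ be the total capacity at $v$, let $\vol(S)=\sum_{v\in S}\deg(v)$, and let $Cut(S)$ be the set of edges leaving $S$. The \emph{conductance} and the \emph{spread} of $G$ are
$$\phi=\min_{\emptyset\ne S\subsetneq V}\frac{\sum_{e\in Cut(S)}\capa(e)}{\min\{\vol(S),\vol(V\setminus S)\}},\qquad \rho=\frac{\max_v\deg(v)}{\min_e\capa(e)}.$$
From a vertex $u$, the lazy walk takes each incident edge $e$ with probability $\capa(e)/(2\deg(u))$ and otherwise stays. Let $P$ be its transition matrix and $\mu(v)=\deg(v)/\vol(V)\ge1/(n\rho)$ its stationary distribution.
\begin{lemma}[\cite{SJ}]\label{le:mix}
If $G$ is connected, then $|P^t(u,v)/\mu(v)-1|\le(1-\phi^2/8)^t/\min_w\mu(w)$ for all $u,v,t$. In particular, $P^\tau(u,v)\ge\mu(v)/2$ for $\tau=\lceil8\phi^{-2}\ln(2n\rho)\rceil$.
\end{lemma}

\subsection{Target Location Problem}
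We use the notation of \cite{LPW}. A commodity is given by a supply vector $\supp\le0$ indexed by $V$. Its \emph{sources} are the vertices $u$ with $\supp(u)<0$, and $|\supp(u)|$ is the supply of $u$. For a target $v$, the demand vector $\supp\circ v$ agrees with $\supp$ outside $v$ and has entry $\sum_{u\ne v}|\supp(u)|$ at $v$.

Given commodities $\supp_1,\dots,\supp_k$, the \emph{value} of targets $v_1,\dots,v_k$ is the largest $\lambda$ such that a valid family of flows satisfies $\lambda\supp_1\circ v_1,\dots,\lambda\supp_k\circ v_k$. It can be computed by linear programming. LoMuF and Di-LoMuF ask for targets of maximum value, and we denote this maximum by $\lambda^*$. An algorithm has ratio $\alpha$ if its targets have value at least $\lambda^*/\alpha$. After circulations are discarded, each flow decomposes into simple paths from the sources to the target; we use this without further mention.

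\section{Hardness and Algorithms of LoMuF}
We first prove the lower bound. We then give an algorithm for all networks and sharpen it on well-connected ones.

\subsection{Hardness Result}
The reduction starts from an auxiliary problem. A \emph{conflict system} of arity $B$ has a set $I$ of variables, a label set $[q]$, and a list of constraints. A constraint is a sequence $C=((i_1,a_1),\dots,(i_B,a_B))$ of \emph{literals}, with distinct variables $i_h$ and labels $a_h\in[q]$. A labeling $\sigma:I\to[q]$ makes $(i,a)$ true if $\sigma(i)=a$. It \emph{fills} $C$ if all $B$ literals of $C$ are true.

\begin{lemma}\label{le:conflict}
For each $B\ge2$ there are integers $q,1/\gamma\le B^{O(1)}$ and $d\le2^{O(B\log B)}$ with the following property. A 3SAT formula of size $N$ can be turned, in time $N^{O(\log B)}2^{O(B\log B)}$, into a conflict system of arity $B$ with $q$ labels, in which each variable occurs in at most $d$ constraints, such that:
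\begin{enumerate}
\item if the formula is satisfiable, some labeling makes at most one literal of each constraint true;
\item otherwise, every labeling fills at least $\gamma|I|$ constraints, no two of which share a variable.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:LC} with the least $r$ such that $2^{-\beta r}\le1/(2B)$. Set $q=7^r$, $d=35^{rB}$ and $\gamma=1/(2\cdot25^r)$. The variables are the vertices of $I$. Create a constraint for each $u\in U$, each set $\{i_1,\dots,i_B\}$ of $B$ neighbors of $u$, and each choice of labels $a_1,\dots,a_B$ for which the values $\pi_{i_hu}(a_h)$ are pairwise distinct. A variable occurs in at most $3^r5^{r(B-1)}7^{rB}\le d$ constraints.

If $\sigma,\sigma'$ satisfy all edges, every true literal in a constraint created for $u$ is mapped to $\sigma'(u)$. So the constraint has at most one true literal.

Now let the formula be unsatisfiable and fix $\sigma$. Call $u$ \emph{rich} if $\pi_{iu}(\sigma(i))$ takes at least $B$ values as $i$ ranges over the neighbors of $u$. Labeling a non-rich vertex with its most frequent value satisfies at least a $1/B$ fraction of its edges. Hence at most a $B2^{-\beta r}\le1/2$ fraction of $U$ is non-rich. Each rich vertex has a filled constraint. A vertex of $U$ shares a neighbor with at most $15^r$ vertices of $U$, itself included. We can therefore pick $|U|/(2\cdot15^r)$ or more rich vertices with disjoint neighborhoods. This number is $\gamma|I|$, since $|U|=(3/5)^r|I|$.
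\end{proof}

We will make many copies of each variable. The next lemma decides which copies appear together in a constraint. What matters is that the density $D$ does not depend on the girth parameter $g$.

\begin{lemma}\label{le:template}
Let $B\ge2$ and $\kappa,g,1/\eta\ge1$ be integers. Put $D=16B\eta^{-B}$ and $p=8(\kappa DB^2)^{2g}$. There is a list of tuples in $[p]^B$, each having one of $\kappa$ colors, with at most $Dp$ tuples per color, such that:
\begin{description}
\item[(T1)] the bipartite multigraph joining each tuple to its $B$ entries has no cycle of length at most $4g$; in particular, the entries of a tuple are distinct;
\item[(T2)] if $X_1,\dots,X_B\subseteq[p]$ all have size at least $\eta p$, then $X_1\times\dots\times X_B$ contains a tuple of every color.
\end{description}
A randomized algorithm running in time $p^{O(1)}$ outputs a list that always satisfies (T1) and satisfies (T2) with probability at least $2/3$.
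\end{lemma}
\begin{proof}
Draw $Dp$ tuples of each color, with all entries independent and uniform. For a fixed color and a product as in (T2), the expected number of tuples in the product is at least $\eta^BDp=16Bp$. By the Chernoff bound, there are fewer than $8Bp$ with probability at most $e^{-2Bp}$. The probability that this happens for some color and product is at most $\kappa2^{Bp}e^{-2Bp}\le pe^{-p}\le1/12$.

A cycle of length $2\ell$ is specified by $\ell$ distinct tuples and two distinct positions in each. It is present when $\ell$ disjoint pairs of entries coincide, which has probability $p^{-\ell}$. So the expected number of cycles of length at most $4g$ is at most $\sum_{\ell=1}^{2g}(\kappa DB^2)^\ell\le p/4$. With probability at least $3/4$ there are at most $p$ of them.

While such a cycle exists, find one and delete one of its tuples. This ensures (T1). With probability at least $2/3$, at most $p$ tuples are deleted and every product initially had at least $8Bp$ tuples of each color. Then (T2) holds.
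\end{proof}

We call such a list a \emph{template}. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Fix an integer $\theta\ge3$. Consider LoMuF instances with unit capacities and maximum degree $\theta^{O(1)}$, in which every commodity has exactly $\theta$ sources and all supplies are equal. It is NP-hard to distinguish $\lambda^*\ge1$ from $\lambda^*\le\frac1{\theta-1}$. Hence, unless P${}={}$NP, no polynomial-time algorithm has ratio smaller than $\theta-1$ on these instances.
\end{theorem}
\begin{proof}
Given a formula, take the conflict system of Lemma~\ref{le:conflict} with $B=3\theta$. Greedily give each constraint $C$ a color $\chi(C)\in[Bd]$ so that constraints sharing a variable have different colors. Define, in this order,
$$m=q+B,\qquad \Delta=\theta m,\qquad \kappa=Bd\Delta,\qquad \eta=\frac1{2qB},\qquad D=16B\eta^{-B},$$
$$w=1+q+2dD,\qquad g=\frac{4qBw}{\gamma}.$$
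Take a template on $[p]$ with these parameters, and name its colors by the pairs in $[Bd]\times[\Delta]$. All parameters depend on $\theta$ only. The template is thus a fixed finite object, and the construction below takes deterministic polynomial time.

\medskip\noindent\textbf{The network.}
The commodities are the $k=|I|p$ pairs $j=(i,x)\in I\times[p]$; we call $(i,x)$ a copy of $i$. The elements of $[\Delta]$ are called \emph{lanes}. Commodity $j$ owns the following vertices:
\begin{itemize}
\item $\theta$ sources, each with supply $m$;
\item a \emph{hub} $o_{j,t}$ for each lane $t$;
\item a \emph{candidate} $z_{j,a}$ for each label $a\in[q]$.
\end{itemize}
Divide the $\Delta$ hubs into $\theta$ groups of size $m$, one for each source, and join each source to the hubs of its group.

Let $C=((i_1,a_1),\dots,(i_B,a_B))$ be a constraint, $t$ a lane, and $\tup=(x_1,\dots,x_B)$ a tuple of color $(\chi(C),t)$. For each such choice create an edge $e=(C,\tup)$ with two new ends $e^-,e^+$. We call $e$ a \emph{gate}, and say that it \emph{serves} the $B$ triples $((i_h,x_h),a_h,t)$, $h\in[B]$.

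Finally, for each triple $(j,a,t)$ let $e_1,\dots,e_\ell$ be the gates serving it, in any order (possibly $\ell=0$). Add $\ell+1$ edges to complete the path
$$R(j,a,t):\quad o_{j,t},\ e_1^-,\ e_1^+,\ e_2^-,\ e_2^+,\ \dots,\ e_\ell^-,\ e_\ell^+,\ z_{j,a},$$
which we call a \emph{route} of $j$. These added edges and the source--hub edges of $j$ are \emph{private}, with owner $j$. The routes of one commodity are internally disjoint, because a gate serves $B$ different commodities. Every edge has capacity 1. This completes the network $G=(V,E,\capa)$.

Candidates have degree $\Delta$. Sources, hubs and gate ends have degrees $m$, $q+1$ and $B+1$, all at most $m$. There are at most $d|I|/B$ constraints, hence at most $k\Delta dD/B$ gates. Each gate accounts for itself and $B$ private edges, and there are $k\Delta(1+q)$ other edges. Therefore
\begin{equation}\label{eq:size}
|E|\le k\Delta w.
\end{equation}

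Let $\Gamma$ be the bipartite graph joining each gate to the commodities it serves. We need two facts about it.

\medskip\noindent\textbf{Fact 1:} $\Gamma$ has no cycle of length at most $4g$.

Map each commodity $(i,x)$ to $x$ and each gate $(C,\tup)$ to $\tup$. A cycle of $\Gamma$ becomes a closed walk of the same length in the graph of (T1). Two commodities adjacent to one gate occupy different positions of its tuple, so their images differ. Two gates $(C,\tup)\ne(C',\tup')$ adjacent to one commodity also have different images. Indeed, $C$ and $C'$ share a variable, and $\tup=\tup'$ would give $\chi(C)=\chi(C')$ and hence $C=C'$. The closed walk thus never backtracks, so it contains a cycle. Fact 1 follows from (T1). In particular, the construction creates no parallel edges.

\medskip
Let $Q$ be a path of $G$ from a source of $j$ to a candidate of $j'$, where possibly $j'=j$. Call $Q$ \emph{short} if it has fewer than $g$ edges. Its \emph{trace} $\Gamma_Q$ is the following subgraph of $\Gamma$. It contains the owner of each private edge of $Q$, joined to every gate that shares a vertex with that private edge.

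\medskip\noindent\textbf{Fact 2:} if $Q$ is short, then $\Gamma_Q$ is a tree with fewer than $2g$ edges that contains $j$ and $j'$.

The first and last edges of $Q$ are owned by $j$ and $j'$. Gates are vertex-disjoint, so two successive private edges of $Q$ either have the same owner or touch the same gate. Hence $\Gamma_Q$ is connected. A private edge touches at most two gates, so $\Gamma_Q$ has fewer than $2g$ edges. By Fact 1 it is a tree.

\medskip\noindent\textbf{Part 1:} if the formula is satisfiable, then $\lambda^*\ge1$.

Let $\sigma$ make at most one literal of each constraint true. Give $j=(i,x)$ the target $z_{j,\sigma(i)}$. Each source sends one unit to each of its hubs, and $o_{j,t}$ forwards its unit along $R(j,\sigma(i),t)$. A private edge carries at most one unit. A gate $(C,\tup)$ carries one unit for each true literal of $C$, so at most one. The flows are valid.

\medskip\noindent\textbf{Part 2:} if the formula is unsatisfiable, then $\lambda^*\le1/(\theta-1)$.

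Fix any targets and let $\lambda$ be their value. Every target receives at least $\lambda(\theta-1)m$ units through its incident edges. If some target is not a candidate, its degree is at most $m$, and $\lambda\le1/(\theta-1)$. From now on all targets are candidates, though not necessarily of their own commodities.

Say that an edge set $F$ \emph{blocks} a set $A$ of commodities if, for each $j\in A$, every short path from a source of $j$ to the target of $j$ uses an edge of $F$. The flow paths of $A$ carry $\lambda\Delta|A|$ units in total. Those meeting $F$ carry at most $|F|$ units, and those with at least $g$ edges carry at most $|E|/g$. So if $F$ blocks $A$, then
\begin{equation}\label{eq:block}
\lambda\Delta|A|\le|F|+\frac{|E|}{g}.
\end{equation}
We will find a set $A$ and a set $F$ blocking it with
\begin{equation}\label{eq:goal}
|A|\ge\frac{\gamma k}{4q},\qquad |F|\le\frac{2\Delta|A|}{B}.
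\end{equation}
This suffices. By \eqref{eq:size} and the choice of $g$ we then have $|E|/g\le\Delta|A|/B$, and \eqref{eq:block} gives $\lambda\le3/B=1/\theta$.

Call a commodity \emph{stray} if its target is owned by another commodity.

\medskip\noindent\textbf{Case 1:} at least $\gamma k/4$ commodities are stray.

Let $A$ be the set of stray commodities. Consider $j\in A$, whose target is owned by $j'\ne j$. By Fact 1, $\Gamma$ has at most one path from $j$ to $j'$ with fewer than $2g$ edges. If it has none, Fact 2 shows that no short path leads from a source of $j$ to its target. Otherwise, let $e$ be the first gate on that path, and put into $F$ the two private edges of $j$ that touch $e$. By Fact 2, the trace of any short path $Q$ from a source of $j$ to its target contains that path of $\Gamma$. In particular it joins $j$ to $e$, so $Q$ uses one of the two edges. Thus $F$ blocks $A$ and $|F|\le2|A|$. Since $\Delta\ge B$, \eqref{eq:goal} holds.

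\medskip\noindent\textbf{Case 2:} fewer than $\gamma k/4$ commodities are stray.

\smallskip\noindent\textbf{Step 1: the set $A$.}
Call a variable \emph{good} if at most $p/2$ of its copies are stray. Fewer than $\gamma|I|/2$ variables are not good. Put $\nu=\lceil p/(2q)\rceil$. For each good $i$, choose a label $\sigma(i)$ and a set $X_i\subseteq[p]$ of size $\nu$ such that $(i,x)$ has target $z_{(i,x),\sigma(i)}$ for all $x\in X_i$. Extend $\sigma$ arbitrarily to $I$.

By Lemma~\ref{le:conflict}, there is a family $\mathcal D$ of at least $\gamma|I|/2$ constraints that are filled by $\sigma$, share no variables, and contain only good variables. Let $A$ consist of all $(i,x)$ such that $i$ occurs in $\mathcal D$ and $x\in X_i$. Then $|A|=B\nu|\mathcal D|\ge\gamma k/(4q)$.

\smallskip\noindent\textbf{Step 2: the set $F$.}
Do the following separately for each $C\in\mathcal D$, with variables $i_1,\dots,i_B$, and each lane $t$. Start with $Y_h=X_{i_h}$ for $h\in[B]$. While these sets, which always have equal sizes, have at least $\eta p$ elements, use (T2) to pick a tuple $\tup\in Y_1\times\dots\times Y_B$ of color $(\chi(C),t)$. Put the gate $(C,\tup)$ into $F$ and remove $x_h$ from $Y_h$ for every $h$. When the process stops, for each $h$ and each $x\in Y_h$ put the first edge of $R((i_h,x),\sigma(i_h),t)$ into $F$.

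For one pair $C,t$ we add at most $\nu$ gates and at most $B\eta p\le\nu$ private edges. So $|F|\le2\nu\Delta|\mathcal D|=2\Delta|A|/B$, and \eqref{eq:goal} holds. Since the constraints of $\mathcal D$ are filled and share no variables, $F$ also has the following property.
\begin{itemize}
\item[$(*)$] If $j=(i,x)\in A$, each route $R(j,\sigma(i),t)$ contains exactly one edge of $F$. No other route of any commodity contains an edge of $F$, and no source--hub edge is in $F$.
\end{itemize}

\smallskip\noindent\textbf{Step 3: $F$ blocks $A$.}
For each commodity $j$, let $G_j$ be the union of its source--hub edges and its routes. Define $\psi_j$ on the vertices of $G_j$ as follows. If $j\notin A$, let $\psi_j=0$. If $j=(i,x)\in A$, let $\psi_j=1$ on the part of each route $R(j,\sigma(i),t)$ that follows its edge of $F$, and let $\psi_j=0$ elsewhere. By $(*)$, the function $\psi_j$ is equal at the two ends of every edge of $G_j$ outside $F$. Moreover, for each gate $e$ of $G_j$,
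\begin{equation}\label{eq:jump}
\psi_j(e^+)-\psi_j(e^-)=\begin{cases}1&\text{if }e\in F,\\0&\text{otherwise,}\end{cases}
\end{equation}
and the right side does not depend on $j$.

Suppose a short path $Q$ avoids $F$ and leads from a source $s$ of some $j_0\in A$ to the target $z$ of $j_0$. Its trace is a tree by Fact 2. Working outward from $j_0$, we can choose a number $\omega_j$ for each commodity of $\Gamma_Q$ so that, for each gate $e$ of $\Gamma_Q$, the value $\psi_j(e^-)+\omega_j$ is the same for all neighbors $j$ of $e$ in $\Gamma_Q$. By \eqref{eq:jump}, the same holds at $e^+$.

Every vertex $v$ of $Q$ lies on a private edge of $Q$. Set $\psi(v)=\psi_j(v)+\omega_j$, where $j$ owns such an edge. By the choice of the numbers $\omega_j$, this is well defined. Since $Q$ avoids $F$, the function $\psi$ is equal at the ends of each private edge of $Q$. It is also equal at the ends of each gate of $Q$, by \eqref{eq:jump} and because that gate belongs to $\Gamma_Q$. Hence $\psi(s)=\psi(z)$. But $\psi(z)-\psi(s)=\psi_{j_0}(z)-\psi_{j_0}(s)=1$. This contradiction shows that $F$ blocks $A$, and Part 2 is complete.

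\medskip
An algorithm of ratio below $\theta-1$ returns targets of value above $1/(\theta-1)$ exactly when the formula is satisfiable. This proves the last assertion.
\end{proof}

\begin{remark}
The largest-source rule of \cite{LPW} has ratio $\theta-1$ for all $\theta\ge2$. So, unless P${}={}$NP, the best polynomial-time ratio is exactly $\theta-1$ for every fixed $\theta\ge2$.
\end{remark}

The same reduction allows $\theta$ to grow slowly, if the template is drawn at random.

\begin{corollary}\label{cor:growth}
There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log\log N)})$, no randomized polynomial-time algorithm for LoMuF has ratio $c\log\log n/\log\log\log n$.
\end{corollary}
\begin{proof}
In the proof of Theorem~\ref{thm:main}, the numbers $d,\kappa,D,w,g$ and $\log p$ are all at most $2^{O(\theta\log\theta)}$. Take $\theta=\lfloor c'\log\log N/\log\log\log N\rfloor$, with $c'>0$ small enough that $p\le N$ for large $N$. Build the template by the algorithm of Lemma~\ref{le:template}. The running time and $n$ are at most $N^{O(\log\theta)}=N^{O(\log\log\log N)}$, so $\theta=\Omega(\log\log n/\log\log\log n)$. A satisfiable formula always gives $\lambda^*\ge1$. An unsatisfiable one gives $\lambda^*\le1/(\theta-1)$ with probability at least $2/3$.
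\end{proof}

\subsection{Approximation Algorithm on General Graphs}
This subsection applies to both undirected and directed networks. A commodity with at most one source can be given a target that requires no flow, so we discard such commodities.

Let $\lambda_i$ be the optimum when commodity $i$ is alone in the network; it is found by trying all targets. Put $\lambda_0=\min_i\lambda_i$. Giving each commodity a $1/k$ share of all capacities shows that $\lambda_0/k\le\lambda^*\le\lambda_0$. We may assume $\lambda_0>0$, since otherwise all targets are optimal.

For $\lambda,H>0$, the linear program $\mathrm{LP}(\lambda,H)$ has a number $x_{i,v}\ge0$ and a flow $\flow_{i,v}$ for each commodity $i$ and vertex $v$. Its constraints are
\begin{align}
&\textstyle\sum_v x_{i,v}=1&&\text{for all }i,\notag\\
&\flow_{i,v}\text{ satisfies }\lambda x_{i,v}(\supp_i\circ v)&&\text{for all }i,v,\notag\\
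&\textstyle\sum_{i,v}|\flow_{i,v}(e)|\le\capa(e)&&\text{for all }e,\label{eq:total}\\
&|\flow_{i,v}(e)|\le x_{i,v}\capa(e)&&\text{for all }i,v,e,\label{eq:alone}\\
&\textstyle\sum_e|\flow_{i,v}(e)|/\capa(e)\le Hx_{i,v}&&\text{for all }i,v.\label{eq:column}
\end{align}
Constraint \eqref{eq:alone} says that the flow for a target, once scaled to full size, still fits in the network by itself. Constraint \eqref{eq:column} is redundant for $H\ge|E|$ and is needed only in the next subsection.

\begin{algorithm}[H]
\caption{Target location by rounding.}\label{alg:round}
\textbf{Input:} a network $G$, supply vectors $\supp_1,\dots,\supp_k$, a number $H$\\
\textbf{Output:} targets $v_1,\dots,v_k$
\begin{algorithmic}[1]
\State Find the largest $\lambda\in\{\lambda_02^{-\ell}:0\le\ell\le\lceil\log_2(3k)\rceil\}$ for which $\mathrm{LP}(\lambda,H)$ is feasible, and take a solution. If there is none, output arbitrary targets.
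\State For all $e$ and all $i,v$ with $x_{i,v}>0$, set $a_{e,i,v}=|\flow_{i,v}(e)|/(x_{i,v}\capa(e))$.
\State Round $x$ to targets $v_i$ with $x_{i,v_i}>0$, keeping $b=\max_e\sum_ia_{e,i,v_i}$ small as described below.\label{line:round}
\end{algorithmic}
\end{algorithm}

By \eqref{eq:total}--\eqref{eq:column}, we have $\sum_{i,v}a_{e,i,v}x_{i,v}\le1$, $a_{e,i,v}\in[0,1]$ and $\sum_ea_{e,i,v}\le H$. The flows $\flow_{i,v_i}/(bx_{i,v_i})$ are valid, so the output has value at least $\lambda/b$.

\begin{theorem}\label{thm:general}
LoMuF and Di-LoMuF have deterministic polynomial-time algorithms of ratio $6\ln n/\ln\ln n$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:round} with $H=|E|$. Optimal targets and their scaled flows solve $\mathrm{LP}(\lambda,H)$ for every $\lambda\le\lambda^*$. Hence the algorithm finds some $\lambda\ge\lambda^*/2$.

For Line~\ref{line:round}, let $T=\lceil\ln n\rceil$ and
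$$\Phi(v_1,\dots,v_k)=\sum_{e\in E}\ \prod_{i=1}^k\bigl(1+(T-1)a_{e,i,v_i}\bigr).$$
If the $v_i$ are independent with $\Pr[v_i=v]=x_{i,v}$, then $\mathbb E\,\Phi\le|E|\exp(T-1)\le n^3$. Conditional expectations of $\Phi$ can be computed exactly. So we can fix the targets one at a time and end with $\Phi\le n^3$. By convexity, $T^a\le1+(T-1)a$ for $a\in[0,1]$, which gives $T^b\le\Phi$. Thus $b\le3\ln n/\ln\ln n$, and the ratio follows.
\end{proof}

\subsection{LoMuF on Well-connected Graphs}
Call an undirected network \emph{well-connected} if $\rho\le\log^3n$ and $1/\phi\le\log^3n$. Any larger fixed exponent would do as well. On these networks the lower bound of Corollary~\ref{cor:growth} can be matched. The key is that $H$ may be taken small, which we prove by the shortening argument of \cite{KS}.

\begin{lemma}\label{le:short}
Let $G$ be undirected and connected, and let $\tau$ be as in Lemma~\ref{le:mix}. Then $\mathrm{LP}(\lambda,H)$ is feasible whenever $\lambda\le\lambda^*/3$ and $H\ge4\tau\rho$.
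\end{lemma}
\begin{proof}
\textbf{Step 1: jumps.} To spread one unit from $u$ according to $\mu$, give each $\tau$-step lazy walk from $u$ to a vertex $v$ its probability multiplied by $\mu(v)/P^\tau(u,v)$. This factor is at most 2 by Lemma~\ref{le:mix}. A \emph{jump} from $u$ to $u'$ spreads its flow from $u$ in this way and collects it at $u'$ by the reverse procedure. It uses walks of at most $2\tau$ edges.

Suppose the jumps starting or ending at each vertex $u$ carry at most $\deg(u)/\tau$ in total. The measure $\deg(\cdot)/\tau$ is stationary, and one step from it moves $\capa(e)/\tau$ across $e$, counting both directions. So the jumps load $e$ by at most $2\cdot\tau\cdot\capa(e)/\tau=2\capa(e)$.

\textbf{Step 2: shortening.} Decompose an optimal solution into simple paths. Consider a path $u_0,\dots,u_\ell$ with $\ell>2\tau$ that carries $y$ units. For each $0\le h<\tau$, send $y/\tau$ units along the path to $u_h$, jump to $u_{\ell-h}$, and follow the path to its end. Do this for all such paths. Now all flow travels along walks of at most $4\tau$ edges.

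A vertex is an end of at most one jump of each path, and the paths containing $u$ carry at most $\deg(u)$ in total. So Step 1 applies. Together with the retained parts of the paths, each edge $e$ carries at most $3\capa(e)$. Scaling by $\lambda/\lambda^*\le1/3$ gives valid flows $\flow_i$ of value $\lambda$ to the optimal targets $v_i$.

Commodity $i$ moves at most $\deg(v_i)\le\rho\min_e\capa(e)$ units, so $\sum_e|\flow_i(e)|/\capa(e)\le4\tau\rho$. Setting $x_{i,v_i}=1$ and $\flow_{i,v_i}=\flow_i$, with all other variables zero, solves the program.
\end{proof}

\begin{theorem}\label{thm:expander}
On connected undirected networks, LoMuF has a randomized algorithm with expected polynomial running time and ratio $O(\log\Lambda/\log\log\Lambda)$, where $\Lambda=16+\rho\phi^{-1}\log n$. On well-connected networks this ratio is $O(\log\log n/\log\log\log n)$, and it is optimal there up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log\log N)})$.
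\end{theorem}
\begin{proof}
\textbf{Part 1: the algorithm.} Run Algorithm~\ref{alg:round} for every power of two $H$ between 16 and $32|E|$, using Lemma~\ref{le:HS} in Line~\ref{line:round}, and keep the best output. Consider the least such $H$ that is at least $\min\{4\tau\rho,|E|\}$. By Lemma~\ref{le:short}, or because \eqref{eq:column} is redundant, that run finds $\lambda\ge\lambda^*/6$. It has $b=O(\log H/\log\log H)$, and $H=O(\tau\rho)\le\Lambda^{O(1)}$.

\textbf{Part 2: the lower bound.} Take the network $G=(V,E,\capa)$ from Corollary~\ref{cor:growth}. Add on $V$ an explicit expander with constant maximum degree $d_*$ and constant edge expansion (see \cite{HLW}), giving each new edge capacity $1/(d_*g)$. Each vertex gains capacity at most 1, and the total added capacity is at most $n/(2g)\le|E|/g$.

The new network has $\rho=O(g\Delta)$ and $1/\phi=O(g\Delta)$. We have $\Delta\le g$, and $g\le\log_2n$ because $n\ge p\ge2^g$. So the network is well-connected for large $n$.

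A satisfiable formula still gives $\lambda^*\ge1$. For an unsatisfiable one, repeat Part 2 of the proof of Theorem~\ref{thm:main} with two changes. A vertex that is not a candidate now has weighted degree at most $2m$. The right side of \eqref{eq:block} gains a second term $|E|/g$, for the flow paths that use added capacity. The sets $A$ and $F$ are chosen as before, and we obtain $\lambda^*\le2/(\theta-1)$ whenever the template satisfies (T2).
\end{proof}

\section{Hardness and Algorithms of Di-LoMuF}
Theorem~\ref{thm:general} already provides an algorithm for directed networks. We now show that its ratio has the right order. Directions rule out unintended routes by themselves, so no template is needed.

\begin{theorem}\label{thm:directed}
There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, no deterministic polynomial-time algorithm for Di-LoMuF has ratio $c\log n/\log\log n$. The same holds for randomized algorithms with $\mathrm{BPTIME}$ in place of $\mathrm{DTIME}$.
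\end{theorem}
\begin{proof}
Take the conflict system of Lemma~\ref{le:conflict} with $B=\lceil\log N\rceil$. All capacities and supplies will be 1. For each constraint $C$, create an arc $(C^-,C^+)$. Each variable $i$ becomes a commodity with candidates $z_{i,a}$, $a\in[q]$, and the following sources:
\begin{itemize}
\item two sources, each with arcs to all candidates of $i$;
\item for each constraint $C$ containing a literal $(i,a)$, a source $s_{i,C}$, together with the arcs $(s_{i,C},C^-)$, $(C^+,z_{i,a})$, and $(s_{i,C},z_{i,a'})$ for all $a'\ne a$.
\end{itemize}
The only vertices reachable from both of the first two sources are the candidates of $i$. So targets of positive value have the form $z_{i,\sigma(i)}$ for a labeling $\sigma$. For such targets, the flow from $s_{i,C}$ must use $(C^-,C^+)$ if the literal of $i$ in $C$ is true, and it has a direct arc otherwise.

If at most one literal of each constraint is true, these paths are arc-disjoint and the value is at least 1. If some constraint $C$ is filled, $B$ sources share $(C^-,C^+)$ and the value is at most $1/B$. Thus $\lambda^*\ge1$ for a satisfiable formula and $\lambda^*\le1/B$ otherwise. The running time and $n$ are at most $N^{O(\log\log N)}$, so $B=\Omega(\log n/\log\log n)$.
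\end{proof}

These instances have many sources per commodity. For constant ratios two sources suffice.

\begin{theorem}\label{thm:bisource}
For every constant $\alpha\ge1$, it is NP-hard to approximate Di-LoMuF within ratio $\alpha$, even when every commodity has two sources.
\end{theorem}
\begin{proof}
Take the network $G$ of Theorem~\ref{thm:main} with $\theta>\max\{\alpha,2\}$. Direct all edges from the sources to the hubs and onward along the routes. For each commodity $j$, remove the supplies of its old sources and add two new sources. The first has supply $\Delta$ and arcs of capacity $m$ to the old sources of $j$. The second has supply 1 and arcs of capacity 1 to the candidates of $j$.

For a satisfiable formula, the flows in Part 1 of the proof of Theorem~\ref{thm:main} extend to the new arcs, so $\lambda^*\ge1$.

Now let the formula be unsatisfiable, and take targets of value $\lambda>0$. The only vertices reachable from both sources of $j$ are its own candidates, so no commodity is stray. The flow paths from the first source carry $\lambda\Delta$ units. Without their first arcs, they are paths of $G$ from the old sources of $j$ to its target. Hence \eqref{eq:block} and Case 2 of that proof apply unchanged, and $\lambda\le1/\theta<1/\alpha$.
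\end{proof}

\section{Conclusion}
For every fixed number $\theta\ge2$ of sources, the approximation threshold of LoMuF is $\theta-1$ unless P${}={}$NP. In the worst case, knowing the network gives a polynomial-time algorithm no advantage over picking the largest source. With many sources the network does help, and under quasi-polynomial hardness assumptions we found the order of the best ratio on directed networks and on well-connected undirected ones. Some questions remain.
\begin{enumerate}
\item On arbitrary undirected networks our bounds are $\Omega(\log\log n/\log\log\log n)$ and $O(\log n/\log\log n)$. Can Theorem~\ref{thm:expander} be freed of its dependence on conductance and spread?
\item The networks in Theorem~\ref{thm:main} are built from random-like templates. Does LoMuF have a constant ratio on planar networks, or on networks of bounded treewidth?
\item With two sources per commodity, how fast does the best ratio for Di-LoMuF grow with $n$?
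\end{enumerate}

\end{document}
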